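# Learning Deterministic Finite Automata from Smallest Counterexamples: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birkendorf, Böker and Simon proved that a deterministic finite automaton (DFA) with $n$ states over an alphabet $\Sigma$ can be learned in polynomial time from at most $1+|\Sigma|n^2-|\Sigma|n$ smallest counterexamples. We give a short proof of this theorem, with the same bound and the same running time $O(|\Sigma|n^3)$. The learner answers each counterexample by moving one edge to the next state in a sorted list, and a single invariant shows that this is correct. In a separate section, we show that a different choice of edges needs only $1+(|\Sigma|n+1)\log_2 n$ smallest counterexamples, still in polynomial time. This matches the known lower bound up to a constant factor.

## 1 Introduction

Let $L\subseteq\Sigma^\star$ be an unknown regular language whose minimum DFA has $n$ states. A learner, who knows $\Sigma$ but not $n$, may ask *equivalence queries*. It submits a DFA $M$, and the teacher either confirms that $M$ accepts $L$ or returns a *counterexample*, a word that $M$ classifies wrongly. In *learning from smallest counterexamples*, the teacher must return the first such word in the canonical ordering defined below. The goal is to find a DFA for $L$ with few counterexamples, in time polynomial in $n$ and $|\Sigma|$.

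With arbitrary counterexamples, DFAs are efficiently learnable if membership queries are also allowed [1], but not from equivalence queries alone [2]. Ibarra and Jiang [7] found that smallest counterexamples make membership queries unnecessary. Their algorithm uses $|\Sigma|n^3$ counterexamples. Birkendorf, Böker and Simon [3, Theorem 3.3] reduced this number to $1+|\Sigma|n^2-|\Sigma|n$ with an algorithm called `REDIRECT`.

We reprove their theorem in Sections 2 and 3, assuming only the Myhill–Nerode theorem. The difficulty is to show that the learner never creates a superfluous state. For this purpose, `REDIRECT` maintains a candidate set for every edge, tries candidates in test automata, and compares the resulting counterexamples. Its analysis needs a lemma on test automata, a careful construction of new states, the monotonicity of a sequence of counterexamples, and an argument that returns to the round in which a candidate was discarded [3, Lemmas 3.2, 3.4, 3.6 and Corollary 3.5].

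Our algorithm `ADVANCE` needs none of this. It keeps nothing but its current hypothesis, treats all counterexamples alike, and sends every edge of a new state to the initial state. The analysis approximates the correct destination of an edge from below and shows that the edge never jumps over the next approximation.

Several ingredients come from earlier work. The form of the hypotheses, Lemma 2.2 and part 1 of Lemma 3.1 are from [3], and we include their short proofs. Redirecting a doubtful edge until a new state becomes unavoidable is also the strategy of [3]. Porat and Feldman [9] used it earlier for learning from a complete ordered sample. Comparing words on finitely many suffixes is classical [1, 5]. Our contribution is that the bare redirection rule suffices, as shown by part 2 of Lemma 3.1 and the invariant in Lemma 3.3.

Section 4 is a supplement on which the short proof does not depend. In [3], an efficient learner with $|\Sigma|n\log n\,(1+o(1))$ counterexamples is given for *leveled* DFAs, which read words of one fixed length. We obtain this bound for all DFAs. Bounds of this order were known without the efficiency requirement (see the journal version of [3], and [4] for more general teachers). We know of no earlier polynomial-time algorithm that attains them.

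We write $\lambda$ for the empty word and take logarithms to base 2. Fix an ordering of $\Sigma$. The *canonical ordering* $<$ sorts words by length, and words of equal length lexicographically. It respects concatenation: $v<w$ implies $xvy<xwy$. Throughout,

$$\lambda=y_1<y_2<y_3<\cdots$$

is the list of all words.

## 2 Approximate Representatives and Pointer Diagrams

We write $L(w)$ and $M(w)$ for the 0/1-valued indicator functions of $L$ and of the language of a DFA $M$. Words $v,w$ are *Nerode equivalent* if $L(vy)=L(wy)$ for all $y$. By the Myhill–Nerode theorem, there are $n$ Nerode classes. Let $R_*$ consist of the smallest word of each class.

Testing only the first $k\ge0$ suffixes gives a coarser equivalence relation:

$$v\equiv_k w \quad:\Longleftrightarrow\quad L(vy_i)=L(wy_i)\ \text{ for all } 1\le i\le k .$$

The *$k$-th approximate representative* of a word $u$ is

$$\rho_k(u):=\min\{t\in\Sigma^\star \mid t\equiv_k u\}.$$

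These words appear only in the analysis. The learner does not compute them.

**Lemma 2.1** *We have $\lambda=\rho_0(u)\le\rho_1(u)\le\cdots\le u$, and every $\rho_k(u)$ belongs to $R_*$.*

**Proof.** The $\equiv_k$-class of $u$ is $\Sigma^\star$ for $k=0$, can only shrink as $k$ grows, and always contains $u$. It is a union of Nerode classes, so its smallest word lies in $R_*$. •

A *pointer diagram* $M=(R,p)$ consists of a finite prefix-closed set $R$ containing $\lambda$ and, for each $u\in R\Sigma$, a *pointer* $p(u)\in R$, such that

$$p(u)\le u, \qquad\text{and}\qquad p(u)=u\ \text{ if } u\in R .$$

We regard $M$ as the DFA with state set $R$, initial state $\lambda$, edges $r\xrightarrow{a}p(ra)$, and accepting states $R\cap L$. Let $\overline w\in R$ denote the state that $M$ reaches on input $w$.

**Lemma 2.2** *Every word $w$ satisfies $\overline w\le w$, with equality if $w\in R$.*

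**Proof.** We use induction on the length, starting from $\overline\lambda=\lambda$. We have $\overline{wa}=p(\overline w a)\le\overline w a\le wa$. If $wa\in R$, then $w\in R$, and both inequalities are equalities. •

It follows that $M$ is correct on $R$ and that $\overline u=p(u)$ for $u\in R\Sigma$. Moreover, the inputs $\overline w$ and $w$ lead to the same state, so

$$M(\overline w y)=M(wy)\quad\text{for all words } w,y. \tag{1}$$

## 3 The Learning Algorithm

A counterexample to a pointer diagram $(R,p)$ lies outside $R$. It therefore has a shortest prefix outside $R$, and this prefix belongs to $R\Sigma$. The following lemma says that the pointer of this prefix is wrong, and that one of its approximate representatives is at hand.

**Lemma 3.1** *Let $c=uy_j$ be the smallest counterexample to $M=(R,p)$, where $u$ is the shortest prefix of $c$ outside $R$. Then*

1. *$p(u)\not\equiv_j u$,*
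2. *$\rho_j(u)\in R\cup\{u\}$.*

**Proof.** Both parts use (1) and the correctness of $M$ on all words smaller than $c$.

1. Let $s=p(u)=\overline u$. Since $u\notin R$, we have $s<u$, and thus $sy_j<c$. Hence
$$L(sy_j)=M(sy_j)=M(uy_j)\ne L(uy_j).$$

2. Let $t=\rho_j(u)$ and assume $t\neq u$, so that $t<u$. For $1\le i\le j$ we have $\overline t y_i\le ty_i<c$, and hence
$$L(\overline t y_i)=M(\overline t y_i)=M(ty_i)=L(ty_i).$$
Thus $\overline t\equiv_j t\equiv_j u$. Since $\overline t\le t$, the minimality of $t$ gives $t=\overline t\in R$. •

We can now describe `ADVANCE`. It first submits the one-state DFA for the empty language. The answer reveals $L(\lambda)$, because $\lambda$ is returned if and only if $\lambda\in L$. It then sets $R=\{\lambda\}$ and $p(a)=\lambda$ for all $a\in\Sigma$, and repeats the round shown in Table 1.

> **Step 1** Submit $M=(R,p)$. Stop if it is correct. Otherwise, let $u$ be the shortest prefix of the counterexample $c$ outside $R$.
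>
> **Step 2** Replace $p(u)$ by the next larger word in $R\cup\{u\}$.
>
> **Step 3** If now $p(u)=u$, insert $u$ into $R$ and set $p(ua)=\lambda$ for all $a\in\Sigma$.

Table 1: One round of `ADVANCE`

Before Step 2 we have $p(u)<u$, so the next larger word exists and is at most $u$. Each round therefore produces a pointer diagram again. The learner also knows whether a new state $u$ is accepting. Since $u\le c$, the value $L(u)$ differs from that of the submitted DFA exactly when $u=c$.

Lemma 3.3 below shows that $R\subseteq R_*$ at all times. The theorem follows from this by counting.

**Theorem 3.2** `ADVANCE` *finds the minimum DFA for $L$ in polynomial time from at most $1+|\Sigma|n^2-|\Sigma|n$ smallest counterexamples.*

**Proof.** There are at most $|\Sigma|n$ pointers. Each moves only upwards within the $n$-element set $R_*$, hence at most $n-1$ times. Every counterexample except the first moves a pointer. So the algorithm stops after at most $1+|\Sigma|n(n-1)$ counterexamples, with a correct DFA that has at most $n$ states.

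For the running time, store $R$ as a sorted linked list, and mark the pointers with $p(u)=u$. Since $R$ is prefix-closed, its words have length less than $n$. Step 1 finds $u$ by following $c$ up to the first unmarked pointer, and Step 2 compares $u$ with the list entry after $p(u)$, if there is one. Both take time $O(n)$. Step 3 creates fewer than $n$ states altogether, each in time $O(n+|\Sigma|)$. With the hypothesis updated in place, as in [3], the total time is $O(|\Sigma|n^3)$. •

It remains to prove the invariant.

**Lemma 3.3** *At the start of every round, each $u\in R\Sigma$ has an index $k\ge0$ with*

$$p(u)\le\rho_k(u)\quad\text{and}\quad\rho_k(u)\in R\cup\{u\}. \tag{2}$$

*In particular, $R\subseteq R_*$.*

**Proof.** Every pointer is created with the value $\lambda$, and then (2) holds with $k=0$. Since $R$ only grows, (2) stays true until the pointer moves.

Suppose that (2) holds and that a counterexample $uy_j$ moves $p(u)$ from $s$ to the next larger word in $R\cup\{u\}$. It suffices to find some $\rho_i(u)$ in $R\cup\{u\}$ that is larger than $s$, because the pointer cannot jump over it.

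If $s<\rho_k(u)$, take $i=k$. Otherwise $s=\rho_k(u)$. Then $s\equiv_k u$, whereas $s\not\equiv_j u$ by part 1 of Lemma 3.1. Hence $j>k$ and $\rho_j(u)\ne s$, and Lemma 2.1 gives $\rho_j(u)>s$. By part 2 of Lemma 3.1, we can take $i=j$. This proves (2).

Finally, $\lambda\in R_*$, and every other $u\in R$ lies in $R\Sigma$ and satisfies $u=p(u)\le\rho_k(u)\le u$. Thus $u=\rho_k(u)\in R_*$. •

The proof of Theorem 3.2 is now complete.

## 4 A Learning Algorithm with Fewer Counterexamples

A smallest counterexample $c$ reveals $L$ on all words up to $c$. Our second algorithm uses all of this information. Each edge copies the destination of the nearest preceding edge that is not yet known to behave differently.

Call $v$ a *$c$-match* of $u$ if $v<u$ and $L(vy)=L(uy)$ for all $y$ with $uy\le c$. Let $R_c$ be the set of words without a $c$-match, and let $U_c=\{\lambda\}\cup R_c\Sigma$. We make five observations.

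1. $\lambda\in R_c\subseteq R_*$, because a smaller Nerode equivalent word is a $c$-match.
2. $R_c$ is prefix-closed, because a $c$-match $v$ of $u$ gives a $c$-match $va$ of $ua$. In particular, $R_c\subseteq U_c$.
3. If $c\le c'$, then $R_c\subseteq R_{c'}$, because every $c'$-match is a $c$-match.
4. No word of $R_c$ exceeds $c$, because $\lambda$ is a $c$-match of every $u>c$.
5. Every $u\notin R_c$ has a $c$-match in $R_c$, namely its smallest one. Indeed, a $c$-match of a $c$-match $v$ of $u$ is a $c$-match of $u$, because $uy\le c$ implies $vy\le c$.

Define $p$ on $U_c$ in increasing order. For $u\in R_c$, let $p(u)=u$. For $u\in U_c\setminus R_c$, let

$$p(u)=p(v),\quad\text{where $v$ is the largest $c$-match of $u$ in $U_c$.}$$

This gives a pointer diagram $M_c=(R_c,p)$ with at most $n$ states. The construction resembles state merging in canonical order [8], but the choice of the *largest* match is what yields the bound below.

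Algorithm `COPY` starts with the one-state DFA for the empty language and answers each counterexample $c$ by submitting $M_c$.

**Lemma 4.1** *Given a DFA $M$ with at most $n$ states and its smallest counterexample $c$, one can compute $M_c$ in polynomial time.*

**Proof.** The product of $M$ and the target DFA shows that $|c|<n^2$. Reversing the output of $M$ on the single word $c$ gives a DFA $K$ with at most $n(|c|+2)$ states, and $K$ agrees with $L$ on all words up to $c$.

Given $v<u$, breadth-first search on pairs of states of $K$ finds the smallest $y$ with $K(vy)\ne K(uy)$, if there is one. The word $v$ is a $c$-match of $u$ exactly when there is no such $y$ or $uy>c$.

Now generate $U_c$ in increasing order, using a queue that initially holds $\lambda$. Test each word $u$ taken from the queue against all earlier ones. By Observation 5, $u\in R_c$ exactly when none of them is a $c$-match. In that case, append the words $ua$, $a\in\Sigma$, in order, and read off $L(u)=K(u)$ by Observation 4. Otherwise, the largest match determines $p(u)$. At most $|\Sigma|n+1$ words are processed. •

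To count counterexamples, we charge them to the smaller part of a split block, as in Hopcroft's analysis of DFA minimization [6].

**Theorem 4.2** `COPY` *finds the minimum DFA for $L$ in polynomial time from at most $1+(|\Sigma|n+1)\log n$ smallest counterexamples.*

**Proof.** Let $uy_j$ be the smallest counterexample to $M_c$, where $u$ is its shortest prefix outside $R_c$. Let $v$ be the largest $c$-match of $u$ in $U_c$. The words $v<u$ lead to the same state of $M_c$, and $M_c$ is correct below $uy_j$ but wrong on $uy_j$. Therefore

$$v\equiv_{j-1}u\quad\text{and}\quad L(vy_j)\ne L(uy_j). \tag{3}$$

Since $v$ is a $c$-match of $u$, this forces $uy_j>c$. So the counterexamples increase, and the sets $U_c$ can only grow. All of these sets lie in $U_*=\{\lambda\}\cup R_*\Sigma$, which has $N=|\Sigma|n+1$ elements.

The relations $\equiv_0,\equiv_1,\dots$ partition $U_*$ more and more finely, starting with one block and ending with at most $n$. In the step from $\equiv_{j-1}$ to $\equiv_j$, each block stays intact or splits in two. By (3), this step splits a block $B$ into parts $B_0,B_1$ that separate $v$ from $u$. We charge the counterexample $uy_j$ to this split.

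Let $(v_1,u_1),\dots,(v_m,u_m)$ be the pairs of the counterexamples charged to one split, in chronological order. Since the counterexamples $u_iy_j$ increase, we have $u_i<u_{i+1}$. Consider the hypothesis $M_c$ refuted by $u_{i+1}y_j$. The word $u_i$ lies in $U_c$. It is a $c$-match of $u_{i+1}$, because $u_i\equiv_{j-1}u_{i+1}$ and $c<u_{i+1}y_j$. As $v_{i+1}$ is the largest such match, we obtain

$$v_1<u_1\le v_2<u_2\le\cdots\le v_m<u_m .$$

Thus no word occurs in more than two pairs. Every pair meets both $B_0$ and $B_1$, so $m\le2\min(|B_0|,|B_1|)$.

Let $\varphi(x)=x\log x$. The binary entropy function $h$ satisfies $h(x)\ge2\min(x,1-x)$ by concavity. Hence

$$m\le|B|\cdot h\big(|B_0|/|B|\big)=\varphi(|B|)-\varphi(|B_0|)-\varphi(|B_1|).$$

The sum over all splits telescopes. If the final blocks have sizes $N_1,\dots,N_\ell$, where $\ell\le n$, the convexity of $\varphi$ bounds the number of charged counterexamples by

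$$\varphi(N)-\sum_{i=1}^{\ell}\varphi(N_i)\le N\log N-N\log(N/\ell)\le N\log n .$$

Only the first counterexample is uncharged. The time bound follows from Lemma 4.1. •

A leveled DFA becomes an ordinary DFA when a rejecting sink is added. So Theorem 4.2 also gives $|\Sigma|n\log n\,(1+o(1))$ counterexamples for leveled targets, although its hypotheses need not be leveled. Birkendorf, Böker and Simon [3, Lemmas 4.4 and 4.5] showed that every learner needs at least $\frac14|\Sigma|n\log n\,(1-o(1))$ smallest counterexamples in the worst case. `COPY` is therefore optimal for general DFAs up to a factor of $4+o(1)$.

## References

[1] Dana Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

[2] Dana Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.

[3] Andreas Birkendorf, Andreas Böker and Hans Ulrich Simon. Learning deterministic finite automata from smallest counterexamples. In *Proceedings of the 9th ACM-SIAM Symposium on Discrete Algorithms*, 1998. Journal version in *SIAM Journal on Discrete Mathematics*, 13(4):465–491, 2000. Statement numbers refer to the preliminary version.

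[4] Mark Braverman, Roi Livni, Yishay Mansour, Shay Moran and Kobbi Nissim. Learning from equivalence queries, revisited. arXiv:2604.04535, 2026.

[5] E. Mark Gold. Complexity of automaton identification from given data. *Information and Control*, 37:302–320, 1978.

[6] John E. Hopcroft. An $n\log n$ algorithm for minimizing states in a finite automaton. In *Theory of Machines and Computations*, pages 189–196. Academic Press, 1971.

[7] Oscar H. Ibarra and Tao Jiang. Learning regular languages from counterexamples. *Journal of Computer and System Sciences*, 43:299–316, 1991.

[8] José Oncina and Pedro García. Inferring regular languages in polynomial updated time. In *Pattern Recognition and Image Analysis*, pages 49–61. World Scientific, 1992.

[9] Sara Porat and Jerome A. Feldman. Learning automata from ordered examples. *Machine Learning*, 7:109–138, 1991.
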